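# Relative-Error Seasonal Factors from Short Time-Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seasonal basis is a low rank fit to a collection of time-series. When each series is observed on its own window of the $p$ seasons, the SVD no longer finds the best fit. We give a deterministic polynomial time algorithm that uses $O(k\log\log p/\epsilon)$ factors and has squared error, on the observed entries, at most $1+\epsilon$ times that of the best $k$ factors. It needs no assumption on the data or on the position of the windows. Extra factors are necessary: when $k$ is part of the input, even an exponential approximation ratio is NP-hard to achieve with $k+k^{1-\delta}$ factors, for any fixed $0<\delta<1$. For series with up to $g\ge1$ gaps we obtain the ratio $1+\epsilon$ with $(kg\log p/\epsilon)^{O(g)}$ factors. Both algorithms work in real arithmetic with exact SVDs. They incur an arbitrarily small additive error, since the optimum need not be attained.

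## 1 Introduction

Items in a retail category tend to rise and fall together over the year, so their seasonality can be described by a few shared curves. With complete sales histories, PCA finds the best such curves. In e-commerce, histories are seldom complete. Items are launched and discontinued all the time, and many are observed for only a few weeks.

Jha [1] proposed factors with disjoint support for this setting, because they remain orthogonal on every window. The experiments in [1] have short histories, but the theorems concern complete matrices. This leaves a more basic question. Can one compute a provably good basis from short time-series at all, with or without disjoint supports?

The guarantee we want compares the error of our fit with the error of the best $k$ factors. An additive term proportional to the energy of the data is much weaker. A few best-sellers may carry nearly all of that energy, and an algorithm could then ignore every other item.

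We prove four results. Each holds for arbitrary data.

- If every series is observed on one window, the data is a limit of rank $K$ matrices exactly when every fully observed submatrix has rank at most $K$ (Theorem 1).
- With noise, and with $k$ part of the input, the same problem is NP-hard to approximate within $2^{p^c}$ for every constant $c$. This remains true with $k+k^{1-\delta}$ factors (Theorem 2).
- With $O(k\log\log p/\epsilon)$ factors, it can be approximated within $1+\epsilon$ in time polynomial in all parameters (Theorem 3).
- If each series has up to $g$ gaps, as happens when an item goes out of stock, $(kg\log p/\epsilon)^{O(g)}$ factors suffice for the ratio $1+\epsilon$ (Theorem 4).

To our knowledge, Theorems 3 and 4 are the first polynomial time relative-error guarantees for these classes of patterns. They concern the fit on observed entries. We make no claim about forecast accuracy and report no experiments. Our factors compete with every basis of size $k$, including those of [1], but need not have disjoint support themselves.

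Sect. 2 reviews earlier work and states the problem. Sect. 3 treats windows, and Sect. 4 adds gaps.

## 2 Background and Related Work

**Related Work** With an arbitrary pattern of missing entries, low rank approximation is NP-hard already at rank one [2]. There are also conditional hardness results when the rank may be increased [3]. Razenshteyn, Song and Woodruff [4] obtain relative error in time exponential in $k$ and in the rank of the mask. Even the staircase masks of [1] can have rank close to $p$.

The closest work is by Musco, Musco and Woodruff [5]. For staircase patterns, and for matrices with a missing band, they use $k\cdot\mathrm{poly}(\log n/\epsilon)$ factors. Their error exceeds the optimum by $O(\epsilon)$ times the squared norm of the data, plus $\epsilon$ times the squared norm of the optimal solution on the missing entries. For a missing diagonal or block diagonal they obtain additive error with $O(k/\epsilon)$ factors. For a missing diagonal they also give a fixed-parameter relative-error algorithm. Amsel et al. [6] obtain a logarithmic ratio for the related problem of hierarchically semi-separable approximation.

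Exact completion of triangular and banded patterns is studied in [7, 8], and generic completion ranks in [9]. In statistics, series observed on windows are known as functional fragments [10].

We borrow several ideas.

- The shrinking step in Algo. 1, and its error ratio for complete matrices, come from Frequent Directions [11, 12].
- The proof of Theorem 1 is a constructive form of Escobar's argument that brick manifolds are irreducible [13].
- Our splitting of windows applies Fenwick's indexing [14] to dyadic scales. Related $\log\log$ bounds appear in [15, 16].
- Lemma 1 uses the method of Lubotzky and Zelmanov [17] for showing that a subspace cannot be almost invariant.
- Lemma 4 uses the fact that few groups of rows can have high leverage. A similar fact underlies the treatment of missing diagonals in [5].

**Notation** Weeks are numbered $0,\dots,p-1$, and $[a,b]$, $[a,b)$ denote intervals of integers. We identify $\mathbb R^I$ with the vectors supported in $I$. For a subspace $U$, its restriction to $I$ is $U|_I$. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_2$. All projectors are orthogonal. Put
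$$L=\lfloor\log_2p\rfloor+1,\qquad d=\lfloor\log_2L\rfloor+1 .$$
Thus $d=3$ for $p=52$, and $d\le5$ for $p<2^{31}$.

Write $\lfloor x\rfloor_r$ for the largest multiple of $2^r$ not exceeding $x$. An *$r$-cell* is an interval $[j2^r,(j+1)2^r)$. The *level* of $[a,b)$ is the largest $\ell\le L$ such that $[a,b]$ contains a multiple of $2^\ell$. That multiple is unique and equals $\lfloor b\rfloor_\ell$. It splits the interval into a *left part* and a *right part*, either of which may be empty. Reflecting endpoints by $x\mapsto2^L-x$ turns left parts into right parts.

**Problem Statement** Row $i$ of the $n\times p$ matrix $Y$ is observed on a set $\Omega_i$. Define
$$\mathrm{err}(X)=\sum_i\sum_{j\in\Omega_i}(Y[i,j]-X[i,j])^2,\qquad \mathrm{OPT}_k=\inf_{\mathrm{rank}\,X\le k}\mathrm{err}(X).$$
A fit with $K$ factors is a product $WH$, where $H$ is $K\times p$.

The *hull* of a row is the smallest interval containing $\Omega_i$. A *gap* is a maximal unobserved interval inside the hull. If there are no gaps, we call $Y$ a *window matrix* and each $\Omega_i$ a window. In that case, the *block* $Y_I$ of an interval $I$ consists of the columns in $I$ and the rows whose windows contain $I$.

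The infimum need not be attained. For example, the rows $(0,1)$ and $(1,?)$ have $\mathrm{OPT}_1=0$ but no exact rank one fit. Our algorithms therefore take a tolerance $\gamma>0$. We count operations on real numbers and treat the SVD as exact. The operation counts do not depend on $\gamma$, although the entries of $W,H$ may grow as $\gamma\to0$.

## 3 Computing a Basis from Windows

We start with data whose blocks have low rank. Both the hardness proof and the algorithm for arbitrary data rely on this case.

### 3.1 Basis for Locally Low Rank Matrices

**Theorem 1 (Low rank blocks can be fitted by one basis).** *Let $Y$ be a window matrix and $K\ge1$. Then $\mathrm{OPT}_K=0$ if and only if every block has rank at most $K$. In that case, for any $\gamma>0$, a fit with $K$ factors and error at most $\gamma$ can be computed in polynomial time.*

*Proof.* The condition is necessary because matrices of rank at most $K$ form a closed set. For sufficiency, assume $m=p-K>0$. We choose linear relations among the columns of each block, and perturb them until they all come from one subspace.

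*Choosing the relations.* We construct subspaces $N_I\subseteq\ker Y_I\subseteq\mathbb R^I$ of dimension $\max(|I|-K,0)$, with $N_I\subseteq N_J$ whenever $I\subseteq J$. Take $N_I=0$ for $|I|\le K$.

For a longer $I$, let $I',I''$ be obtained by deleting its first and its last week. Then $N_{I'}+N_{I''}\subseteq\ker Y_I$. This sum is zero if $|I|=K+1$. Otherwise both summands contain $N_{I'\cap I''}$, so the sum has dimension at most
$$2(|I|-1-K)-(|I|-2-K)=|I|-K .$$
As $\dim\ker Y_I\ge|I|-K$, we can extend the sum to $N_I$.

For $0\le a<m$, choose a matrix $Z_a$ with columns indexed by $a+K,\dots,p-1$, such that the columns up to $b$ form a basis of $N_{[a,b]}$. Then $Z_{a+1}=Z_aT_a$, where $T_a[b',b]=0$ for $b'>b$.

*Perturbing them.* Obtain $T_a(\tau)$ by adding $\tau$ to each entry $T_a[b,b]$. Set
$$C_a(\tau)=T_0(\tau)\cdots T_{a-1}(\tau).$$
Here $C_0$ is the identity, and $C_a$ has no columns for $a\ge m$. For small $\tau>0$, the last nonzero entry of column $b$ of $C_a(\tau)$ lies in row $b$.

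For each week $j$, let $F_j(\tau)$ consist of the unit columns $e_b$ with $K\le b<j$, together with the columns of $C_{j+1}(\tau)$. The columns of $Z_0F_j(0)$ are bases of $N_{[0,j-1]}$ and $N_{[j+1,p-1]}$. These two spaces have disjoint supports that avoid $j$. Hence $F_j(0)$ has full column rank, and row $z_j$ of $Z_0$ satisfies $z_jF_j(0)=0$.

Let $P_j(\tau)$ project onto the orthogonal complement of the columns of $F_j(\tau)$. It is rational in $\tau$ and continuous at $0$. For row vectors $u_j$ chosen below, define $Z(\tau)$ to have rows $(z_j+\tau u_j)P_j(\tau)$. Then $Z(\tau)\to Z_0$.

Column $b$ of $C_a(\tau)$ lies in the column space of $F_j(\tau)$ whenever $j<a$ or $j>b$. Therefore column $b$ of $Z(\tau)C_a(\tau)$ is supported in $[a,b]$.

Let $c_a(\tau)$ be the first column of $C_a(\tau)$. Its last nonzero entry is in row $a+K$. The columns of $F_j(\tau)$ have their last nonzero entries in distinct rows, all outside $[j,j+K]$. So $P_j(\tau)c_a(\tau)\ne0$ for $j\in\{a,a+K\}$ and small $\tau>0$.

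Fix one such $\tau$. Choosing each $u_j$ outside at most two affine hyperplanes makes $v_a(\tau)=Z(\tau)c_a(\tau)$ nonzero at both $a$ and $a+K$, for every $a$. These entries are rational functions, so they are then nonzero for all sufficiently small $\tau>0$.

*The basis.* The vectors $v_0(\tau),\dots,v_{m-1}(\tau)$ have distinct first and distinct last nonzero positions. Thus their orthogonal complement $U$ has dimension $K$. Moreover, a combination of them is supported in $I=[a,b]$ only if every vector it uses is supported in $I$. Hence $U^\perp\cap\mathbb R^I$ has dimension $\max(|I|-K,0)$.

When this space is nonzero, it contains the columns up to $b$ of $Z(\tau)C_a(\tau)$, and these converge to a basis of $N_I$. So $U^\perp\cap\mathbb R^I\to N_I$.

The distance from a row with window $I$ to $U|_I$ is the norm of its projection on $U^\perp\cap\mathbb R^I$. This tends to zero. Take a basis of $U$ as the rows of $H$, and find $W$ by regression.

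Finally, the error and all quantities required to be nonzero are rational functions of $\tau$ of polynomial degree. Linear algebra gives their coefficients, from which a small enough $\tau$ can be read off. ∎

### 3.2 Basis for Arbitrary Matrices

By Theorem 1, deciding whether $\mathrm{OPT}_k=0$ is easy. Estimating a positive optimum is a different matter.

**Theorem 2 (Approximation with few extra factors is NP-hard).** *Fix $0<\delta<1$ and an integer $c\ge1$. Given an integer window matrix $Y$ and a number $k$, it is NP-hard to distinguish*
$$\mathrm{OPT}_k\le p\qquad\text{from}\qquad\mathrm{OPT}_{k+\lfloor k^{1-\delta}\rfloor}\ge2^{p^c}.$$

A slowly growing multiple of $k$ removes this obstacle.

**Theorem 3 (Relative error with $O(k\log\log p/\epsilon)$ factors).** *Given a window matrix $Y$, an integer $K\ge1$ and $\gamma>0$, Algo. 1 computes in time polynomial in $n,p$ a fit with at most $2dK$ factors such that, for every $k\le K$,*
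$$\mathrm{err}(WH)\le\frac{K+1}{K+1-k}\,\mathrm{OPT}_k+\gamma .$$

The choice $K=k-1+\lceil k/\epsilon\rceil$ gives ratio $1+\epsilon$. The choice $K=k$ gives ratio $k+1$ with $2dk$ factors.

### 3.3 Proof of Hardness

We first express satisfiability as a list of tests on a subspace. Each test will then be enforced by one window.

Take a 3-SAT formula with $\nu$ variables and $\mu$ clauses, each clause on three distinct variables. Let $T=2^t$, $s=2\nu T$ and $q=2s$. Divide $\mathbb R^q$ into $2\nu$ *slots* of dimension $2T$, two for each variable. Index the coordinates of a slot by $(h,u)\in\{0,1\}\times\{0,1\}^t$. The two *halves* $h=0$ and $h=1$ stand for the two literals of the variable.

Let $\mathcal A$ consist of the following $2t+1$ symmetric signed permutation matrices on a slot: the $t$ flips of a bit of $u$, the $t$ sign changes $(-1)^{u_i}$, and the sign change $(-1)^h$. Any two commute or anticommute. A matrix commuting with all of them is diagonal and constant on each half.

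The *tests* are the following subspaces $\Phi\subseteq\mathbb R^q$.

1. Each slot.
2. For each variable and each $A\in\mathcal A\cup\{\mathbf I\}$, the space $\{(z,Az)\}$ inside its two slots.
3. For each clause, the sum of the three halves that stand for the negations of its literals, taken in the first slot of each variable.

For a projector $\Pi$, let $\kappa_\Phi(\Pi)$ be the minimum of $\|\Pi C\|^2$ over matrices $C$ with $T$ orthonormal columns in $\Phi$. This is the sum of the $T$ smallest eigenvalues of the compression of $\Pi$ to $\Phi$. Its square root is 1-Lipschitz in $\Pi$.

An assignment defines an $s$-dimensional space, the sum of the true halves of all slots. If the assignment satisfies the formula, every test contains a $T$-dimensional subspace orthogonal to this space. The converse holds robustly.

**Lemma 1.** *Suppose a projector $\Pi$ of rank $s$ has $\kappa_\Phi(\Pi)\le D$ for all tests, and $T>576(2t+1)\nu D$. Then the formula is satisfiable.*

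*Proof.* In each slot, project onto the top $T$ eigenvectors of the compression of $\Pi$. Let $\widehat\Pi$ be the direct sum of these projectors. The first tests give
$$\|\Pi-\widehat\Pi\|^2=2s-2\,\mathrm{tr}(\Pi\widehat\Pi)\le4\nu D .$$
Hence $\kappa_\Phi(\widehat\Pi)\le\Gamma:=9\nu D$ for all tests.

Let $P,P'$ be the projectors in the two slots of a variable. The compression of $\widehat\Pi$ to a test of the second kind is $(P+AP'A)/2$. If $Q$ projects onto its top $T$ eigenvectors, then
$$\|Q-P\|^2+\|Q-AP'A\|^2=2\,\mathrm{tr}\big((\mathbf I-Q)(P+AP'A)\big)\le4\Gamma .$$
So $\|P-AP'A\|^2\le8\Gamma$. Combining this with the case $A=\mathbf I$ gives $\|P-APA\|^2\le32\Gamma$.

The maps $X\mapsto(X+AXA)/2$ are commuting orthogonal projections on matrices. Their product sends $P$ to $\bar P=\mathrm{diag}(\alpha\mathbf I,(1-\alpha)\mathbf I)$ for some $\alpha\in[0,1]$. Therefore
$$T\min(\alpha,1-\alpha)\le2T\alpha(1-\alpha)=\|P-\bar P\|^2\le\sum_{A\in\mathcal A}\tfrac14\|P-APA\|^2\le8(2t+1)\Gamma .$$
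Declare true the literal whose half has the larger weight, and let $P^*$ project onto that half. Then
$$\|P-P^*\|^2=2T\min(\alpha,1-\alpha)\le16(2t+1)\Gamma .$$

Suppose a clause is false. Replacing $P$ by $P^*$ in its three slots gives a projector whose value on the clause test is $T$. Hence $\sqrt T\le\sqrt\Gamma+\sqrt{48(2t+1)\Gamma}$. This gives $T\le64(2t+1)\Gamma$, a contradiction. ∎

*Proof of Theorem 2.* Let $\Phi_1,\dots,\Phi_m$ be the tests, where $m=(2t+4)\nu+\mu$. Put
$$k=q+(m-2)T,\qquad p=k+mT,\qquad\Delta=\lfloor k^{1-\delta}\rfloor,\qquad G=2^{p^c}.$$
Since $k=O((\nu+\mu)T\log T)$, we can choose $T$ polynomial in $\nu+\mu$ with $T>576(2t+1)\nu(\Delta+1)$.

Test $i$ receives the window $I_i=[(i-1)T,\;k+iT)$, of length $k+T$. Two of these windows share at most $k$ weeks. All of them share a *core* of exactly $q$ weeks, which we identify with the coordinates of $\mathbb R^q$.

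Let $F$ act on row vectors by sending the two halves $(x_0,x_1)$ of each slot to $(G(x_0+x_1),\,x_0-x_1)$. Its singular values are $\sqrt2\,G$ and $\sqrt2$. The matrix $Y$ has two kinds of rows.

- There are $s$ *full rows*, observed everywhere. They are $G$ times the unit vectors of the halves $h=0$ in the core.
- Test $i$ has *heavy rows* with window $I_i$. Choose an orthogonal basis of $\Phi_i^\perp$ with entries in $\{0,\pm1\}$. For each basis vector $\psi$, take the row $3G^2\psi F$ supported in the core. Also take $3G^2e_j$ for each week $j\in I_i$ outside the core.

The heavy rows of test $i$ have kernel $F^{-1}\Phi_i$, and their nonzero singular values are at least $3G^2$. The instance has polynomial bit size.

*Completeness.* Let the rows of $X$ be the unit vectors of the true halves of a satisfying assignment. Replace the full rows by $XF$, extended by zero. This changes one entry per row by $\pm1$, at total cost $s$.

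The block of each $I_i$ now has a $T$-dimensional kernel, so its rank is at most $k$. Consider any other interval. If it lies in exactly one $I_i$, its block is a submatrix of that block. If it lies in two, it has at most $k$ columns. If it lies in none, its block has only $s\le k$ rows. Theorem 1 gives $\mathrm{OPT}_k\le s\le p$.

*Soundness.* Suppose a fit of rank at most $k+\Delta$ has error at most $G^2/4$. Let $B$ be its full rows, so $\|B\|_2\le3G/2$. Write the core part of $B$ as $XF$. All $s$ singular values of $XF$ are at least $G/2$, so those of $X$ are at least $1/(2\sqrt2)$. Let $\Pi$ project onto the row space of $X$.

Fix $i$. The fit annihilates some matrix $N$ with $T-\Delta$ orthonormal columns in $\mathbb R^{I_i}$. Write $N=N_1+N_2$, where the columns of $N_1$ lie in $F^{-1}\Phi_i$ and those of $N_2$ are orthogonal to it. The heavy rows give $3G^2\|N_2\|\le G/2$. Consequently
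$$\|XFN_1\|=\|BN_2\|\le\tfrac14 .$$
The singular values of $FN_1$ are at least $\frac56\sqrt2>1$. So an orthonormal basis $C$ of its column space satisfies $\|XC\|\le\frac14$, and hence $\|\Pi C\|<1$. Adding $\Delta$ further orthonormal columns from $\Phi_i$ shows that $\kappa_{\Phi_i}(\Pi)\le\Delta+1$.

By Lemma 1 the formula is satisfiable. An unsatisfiable formula therefore has $\mathrm{OPT}_{k+\Delta}\ge G^2/4\ge2^{p^c}$. ∎

### 3.4 The Approximation Algorithm

By Theorem 1, it is enough to move $Y$ a little so that all its blocks have low rank. The blocks overlap, so we cannot truncate them one at a time. We instead send the rows through a network of sketches.

A *network* is a directed acyclic graph in which each node $v$ has an interval $J_v$. The intervals of the children of a non-leaf node partition its interval. A node may have many parents. Every window is partitioned into *pieces*, and each piece is assigned to a node with that interval.

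**The Network** For $r\ge1$, let $\pi(r)$ be $r$ with its lowest nonzero binary digit cleared. Let $\mathrm{ch}(\ell)$ be the set of nonzero terms of $\ell,\pi(\ell),\pi(\pi(\ell)),\dots$.

The leaves are the pairs $(0,\{j\})$. For $1\le r\le L$, there is a node $(r,J)$ for each nonempty initial segment $J$ of an $r$-cell that is a union of $\pi(r)$-cells. If $D$ is the last $\pi(r)$-cell of $J$, the children are $(\pi(r),D)$ and, when $J\neq D$, $(r,J\setminus D)$.

Put $J_r(b)=[\lfloor b\rfloor_r,\lfloor b\rfloor_{\pi(r)})$. The right part of a window $[a,b)$ of level $\ell$ is the disjoint union of the $J_r(b)$ over $r\in\mathrm{ch}(\ell)$. Assign each nonempty piece to the node $(r,J_r(b))$.

Left parts use a separate, reflected copy of the network. We keep only nodes reachable from a piece. There are $O(pL)$ of them.

> **Algorithm 1:** Computing a basis from windows
>
> **Input:** window matrix $Y$, sketch size $K$, tolerance $\gamma$. **Output:** $W,H$.
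>
> 1. Visit the nodes $v$, parents first.
>    - Form $A_v$ by stacking the pieces of rows assigned to $v$ and the restrictions $B_u|_{J_v}$ for all parents $u$.
>    - Compute its singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and its left singular vectors $f_i$.
>    - Let $R_v$ have the rows $\sqrt{1-\sigma_{K+1}^2/\sigma_i^2}\;f_i^T$ for all $i$ with $\sigma_i>\sigma_{K+1}$. Set $B_v=R_vA_v$.
> 2. Visit the nodes $v$, children first.
>    - At a leaf, set $\hat B_v=B_v$. Otherwise take from each child $w$ the rows of $\hat A_w$ in the positions that $B_v|_{J_w}$ occupies in $A_w$, and join them side by side to form $\hat B_v$.
>    - Set $\hat A_v=R_v^T\hat B_v$.
> 3. Form $\hat Y$ by replacing each piece with its row in the corresponding $\hat A_v$.
> 4. Return the factors given by Theorem 1 for $\hat Y$ and rank $2dK$.

**Lemma 2.** *For any network and any $k\le K$, we have $\mathrm{err}(\hat Y)\le\frac{K+1}{K+1-k}\mathrm{OPT}_k$.*

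*Proof.* Let $\lambda_v=\|A_v\|^2-\|B_v\|^2$. We compare both sides with $\sum_v\lambda_v$.

Fix a subspace $U\subseteq\mathbb R^p$ of dimension at most $k$. For a matrix $A$ on an interval $J$, let $c(A)$ be the sum of squared distances from its rows to $U|_J$. Let $c(Y)$ be the same sum over the rows of $Y$, each on its own window. Splitting a row cannot increase its cost, since the parts can use the coefficients of the whole row. Each row of each $A_v$ is part of a row of $Y$ or of some $B_u$, and each part is used once. So
$$\sum_vc(A_v)\le c(Y)+\sum_vc(B_v).$$

At a node $v$, the matrix $A_v^TA_v-B_v^TB_v$ has eigenvalues $\min(\sigma_i^2,\sigma_{K+1}^2)$. Its trace $\lambda_v$ is thus at least $(K+1)\sigma_{K+1}^2$, and
$$c(A_v)-c(B_v)\ge\lambda_v-k\sigma_{K+1}^2\ge\Big(1-\frac k{K+1}\Big)\lambda_v .$$
Summing over $v$ and taking the infimum over $U$ gives
$$\mathrm{OPT}_k\ge\frac{K+1-k}{K+1}\sum_v\lambda_v.\tag{1}$$

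Next let $S_v=(\mathbf I-R_v^TR_v)^{1/2}$. Then
$$A_v-\hat A_v=\begin{bmatrix}S_v&R_v^T\end{bmatrix}\begin{bmatrix}S_vA_v\\B_v-\hat B_v\end{bmatrix}.$$
The first factor has orthonormal rows, and $\|S_vA_v\|^2=\lambda_v$. Hence $\|A_v-\hat A_v\|^2\le\lambda_v+\|B_v-\hat B_v\|^2$. By construction,
$$\sum_v\|A_v-\hat A_v\|^2=\mathrm{err}(\hat Y)+\sum_v\|B_v-\hat B_v\|^2 .$$
So $\mathrm{err}(\hat Y)\le\sum_v\lambda_v$, and (1) completes the proof. ∎

The error bound does not depend on the shape of the network. The shape determines the rank.

**Lemma 3.** *For the network above, every block of $\hat Y$ has rank at most $2dK$.*

*Proof.* Let $V_v\subseteq\mathbb R^{J_v}$ be the row space of $\hat B_v$. Put $V_v=0$ for an absent node. Then $\dim V_v\le K$, and the rows of $\hat A_v$ lie in $V_v$. For a non-leaf $v$, it follows that $V_v$ lies in the sum of the spaces of its children.

Fix $I=[x,y)$. By symmetry, it suffices to show that the right parts of the rows in $\hat Y_I$, extended by zero and restricted to $I$, span at most $dK$ dimensions.

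Let $h$ be the largest integer with $\lfloor y\rfloor_h>x$. A window $[a,b)\supseteq I$ has $\lfloor y\rfloor_h\in[a,b]$, so its level is at least $h$. Put
$$\mathcal R=\bigcup_{h\le\ell\le L}\mathrm{ch}(\ell),\qquad V=\sum_{r\in\mathcal R}V_{(r,J_r(y))}.$$
Call a node $(r,[\alpha,\beta))$ *late* if $r\in\mathcal R\cup\{0\}$, $\alpha\ge\lfloor y\rfloor_r$, and, when $r>0$, $\beta\ge\lfloor y\rfloor_{\pi(r)}$. Since $b\ge y$, all right pieces of a window containing $I$ are assigned to late nodes.

We claim that the space of a late node, restricted to $[0,y)$, lies in $V$. Use induction from the leaves.

- If $r=0$ or $\alpha>\lfloor y\rfloor_r$, then $\alpha\ge y$ and the restriction is zero.
- If the interval is $J_r(y)$, the claim holds by definition of $V$.
- Otherwise $\beta>\lfloor y\rfloor_{\pi(r)}$. The last $\pi(r)$-cell then starts at or after $\lfloor y\rfloor_{\pi(r)}$ and ends after $y$. So all children are late, and the induction applies.

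It remains to bound $\dim V|_I$. The interval $J_r(y)$ meets $I$ only if $\pi(r)\le h$. Suppose this holds for some $r\in\mathrm{ch}(\ell)$ with $\ell\ge h$, and let $2^i$ be the lowest nonzero digit of $r$. Then
$$\lfloor\ell\rfloor_{i+1}=\pi(r)\le h\le\ell .$$
This forces $r=\lfloor h\rfloor_{i+1}+2^i$. So $i$ determines $r$, and $0\le i<d$. At most $d$ summands of $V$ therefore survive on $I$. ∎

*Proof of Theorem 3.* By Lemma 3 and Theorem 1, we can fit $\hat Y$ as closely as we wish with $2dK$ factors. Lemma 2 then gives the error bound. We may assume $K\le p$, so the algorithm performs $O(pL)$ SVDs of polynomial size before applying Theorem 1. ∎

We leave open whether the factor $\log\log p$ can be removed. Theorem 2 does not rule out ratio $1+\epsilon$ with $O(k/\epsilon)$ factors.

## 4 Adding Gaps

An item that goes out of stock has a gap in its history. So does an item whose window wraps around the end of the year.

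We cannot simply fit the two sides of each gap separately. If row $i$ misses only week $i$, separate fits can produce ones above the diagonal and zeros below it. That pattern needs $\Omega(p)$ factors. We will therefore cut the year at a few places chosen from the data, and fit across the remaining gaps with help from other rows.

**Theorem 4 (Relative error with gaps).** *Suppose each row of $Y$ has at most $g\ge1$ gaps. Given $k\ge1$, $0<\epsilon\le1$ and $\gamma>0$, a deterministic algorithm computes in time polynomial in $n,p$ a fit with error at most $(1+\epsilon)\mathrm{OPT}_k+\gamma$. The number of factors is at most*
$$2kL\,\big(Ckg^3L^5/\epsilon^3\big)^g,$$
*where $C$ is an absolute constant.*

Put $\theta=\epsilon/(7gL)$ and $s=\lceil16k/\theta^3\rceil$. The algorithm is built from the following step.

**One Stage** We are given an interval $A$, disjoint subintervals $B$, and a set of rows $P$ partitioned into groups $P_B$. The rows of $P_B$ are fully observed on $A\setminus B$. Fit each group on $A$ with $2k$ factors:

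- On $A\setminus B$, use the rank $k$ truncated SVD of the group.
- On $B$, regress its observed entries on the top $k$ right singular vectors of the fully observed matrix $Y[P\setminus P_B,B]$.

Let $f_B$ be the resulting error. *Postpone* the $s$ groups with the largest $f_B$, or all groups if there are at most $s$. *Accept* the fits of the others.

**Lemma 4.** *Let $X$ have rank at most $k$. Let $e_B$ be its error on $P_B\times A$, and let $e=\sum_Be_B$. Then*
$$\sum_{B\text{ accepted}}f_B\le\sum_{B\text{ accepted}}e_B+7\theta e .$$

*Proof.* Let the columns of $Q$ be an orthonormal basis for the column space of $X[P,A]$. Call $B$ *good* if the rows of $Q$ in $P_B$ have total squared norm at most $\theta^2/8$. At most $8k/\theta^2$ groups are bad.

Fix a good $B$. Let $Q_1,Q_2$ be the rows of $Q$ inside and outside $P_B$. Then $Q_2^TQ_2\succeq(1-\theta^2/8)\mathbf I$, so
$$X[P_B,B]=Q_1Q_2^{+}X[P\setminus P_B,B],\qquad\|Q_1Q_2^+\|_2\le\theta/2 .$$
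Let $o_B$ be the error of $X$ on $(P\setminus P_B)\times B$, and let $\Pi$ project onto the singular vectors used on $B$. By optimality of the SVD, $\|Y[P\setminus P_B,B](\mathbf I-\Pi)\|\le\sqrt{o_B}$. The triangle inequality gives $\|X[P\setminus P_B,B](\mathbf I-\Pi)\|\le2\sqrt{o_B}$. Therefore
$$\|X[P_B,B](\mathbf I-\Pi)\|\le\theta\sqrt{o_B}.$$

The regression on $B$ does at least as well as $X[P_B,B]\Pi$. The SVD on $A\setminus B$ does at least as well as $X$. Hence
$$f_B\le(\sqrt{e_B}+\theta\sqrt{o_B})^2\le e_B+\theta e_B+2\theta o_B .$$
The intervals $B$ are disjoint, so $\sum_Bo_B\le e$. Thus the accepted good groups exceed their share of the error by at most $3\theta e$. Also, $f_B$ sums to at most $4e$ over all good groups.

If any group is accepted, at least $8k/\theta^3$ good groups are postponed. Each accepted group then has $f_B\le4e\theta^3/(8k)$. So the accepted bad groups contribute at most $4\theta e$. ∎

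*Proof of Theorem 4.* We show by induction on $j\le g$ that instances with at most $j$ gaps per row can be fitted with
$$\rho_j=2kL(8sL^2)^j$$
factors, ratio $1+7\theta Lj$, and arbitrarily small additive error.

*Reduction to cells.* The right part of a hull $[a,b)$ of level $\ell$ is the union of the intervals $[\lfloor b\rfloor_{r+1},\lfloor b\rfloor_r)$ over $r<\ell$. Each is empty or an $r$-cell. Split left parts symmetrically. The side and the value of $r$ define $2L$ classes, and a row has at most one cell in each class.

Make one subproblem for each class and cell. These subproblems partition the observed entries, so their optima sum to at most $\mathrm{OPT}_k$.

Suppose every subproblem has a fit with $\rho$ factors. We can combine the fits of one class using $\rho$ factors in total. On the right side, the cells of a class have the form $D_u=[2u2^r,(2u+1)2^r)$. A row assigned to $D_u$ has no observations in $D_{u'}$ for $u'>u$. Let $W_uH_u$ be the fit for $D_u$, and let $M$ be large. Define $H$ to be $M^uH_u$ on $D_u$ and zero outside these cells. Give the rows assigned to $D_u$ the coefficients $M^{-u}W_u$, and all other rows the coefficient zero.

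Each row keeps its fit on its own cell. On its other observed entries, the contribution of this class is $O(1/M)$. The left side is symmetric. Adding the classes uses $2L\rho$ factors, and the error tends to the sum of the subproblem errors as $M\to\infty$.

For $j=0$ the subproblems are fully observed, so the SVD solves them with $\rho=k$. This proves the base case.

*Solving one cell.* Let $j\ge1$, and consider the subproblem on a cell $A$. *Defer* each row whose restriction to $A$ has fewer than $j$ gaps. Every other row is *active*, and is observed on all of $A$ except its $j$ gaps. Its *span* is the interval from the week just before its first gap to the week just after its last gap.

Begin with one group, consisting of all active rows, with $B=A$. Repeat the following while active rows remain.

1. Run one stage on the current groups. The rows of accepted groups are finished.
2. Cut the cell of each postponed group at its midpoint.
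3. A row of that group whose span lies in one half stays active, in the group of that half. Defer its other rows.

There are at most $2s$ groups in each stage, and at most $L$ stages. So at most $sL$ groups are accepted and at most $sL$ cuts are made.

The cuts divide $A$ into at most $sL+1$ segments. A deferred row has at most $j-1$ gaps within each segment, since a segment with $j$ gaps would contain its whole span. Fit the deferred rows on each segment by induction, with separate factors for each segment. The total number of factors for $A$ is at most
$$2ksL+(sL+1)\rho_{j-1}\le4sL\rho_{j-1}.$$
Multiplying by $2L$ gives $\rho_j$.

Compare this fit with any matrix of rank at most $k$ that has error $e$ on the subproblem. By Lemma 4, our error on the accepted rows exceeds its error on those rows by at most $7\theta Le$. On the deferred rows, induction gives the ratio $1+7\theta L(j-1)$. The overall ratio is therefore at most $1+7\theta Lj$.

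At $j=g$ the ratio is $1+\epsilon$, and $8sL^2=O(kg^3L^5/\epsilon^3)$.

For the running time, the subproblems at each depth of the recursion have disjoint sets of observed entries. So there are at most $np$ nonempty ones per depth, and the depth is at most $p$. Each takes polynomial time, because any fit can be stored with at most $p$ factors. The tolerance $\gamma$ is shared among them. ∎

**Implications for Masked Low Rank Approximation.** A missing diagonal, block diagonal or band leaves at most one gap in each row. Theorem 4 handles all three with $O(k^2\log^6p/\epsilon^3)$ factors. Compared with [5], this replaces additive by relative error, at the price of a quadratic dependence on $k$. For staircase patterns, Theorem 3 improves on [5] in both the error guarantee and the number of factors.
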